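\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimax estimation of the Gaussian part of a discretely observed L\'evy process in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ unit time increments of a $d$-dimensional L\'evy process with characteristic triplet $(\gamma,\Sigma,\nu)$. The jumps are arbitrary, apart from a bound on their intensity. We prove that the minimax rate for estimation of $\Sigma$ in the relative Frobenius norm, truncated at one, is $(d^2/n)^{1/4}+1/\log n$ for all $n\geq d^2$. Thus the logarithmic term caused by the jumps does not depend on the dimension, and no sparsity or low rank assumption is needed. The minimax rate for the law $N(\gamma,\Sigma)$ in total variation is $(d^2/n)^{1/4}+1/\sqrt{\log n}$. For small intensities we also construct a polynomial time estimator of $\Sigma$ with a dimension-free error bound.
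\end{abstract}

\section{Introduction}

A L\'evy process in $\R^d$ with finite jump activity is the sum of a linear drift, a Brownian motion and an independent compound Poisson process. Its increments $X_1,\ldots,X_n$ over unit time intervals are i.i.d.\ with characteristic function
\begin{equation}\label{lk}
\phi_X(t)=\exp\Big[i\gamma^\top t-\frac12t^\top\Sigma t+\int(e^{it^\top x}-1)\,\nu(dx)\Big],
\end{equation}
where $\lambda=\nu(\R^d)$ is the jump intensity. In a model for $d$ asset prices, for instance, the Gaussian part $N(\gamma,\Sigma)$ describes ordinary market movements and $\nu$ describes shocks. When the sampling interval is fixed, a positive fraction of the increments contain jumps, and we are not told which ones.

For $d=1$, Gugushvili \cite{gug} estimated the triplet by integrating the logarithm of the empirical characteristic function against suitable kernels, following the spectral method of \cite{br}. The rates are logarithmic, as are those in \cite{nr} when a Brownian component is present. The uniform bounds in \cite{gug} require bounded parameters and a smooth jump density with a bounded second moment. For the drift they also require symmetric jumps.

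With logarithmic rates the dependence on the dimension is decisive, because a bound such as $\sqrt d/\log n$ is useful only for enormous samples. Existing multivariate results rely on structure in $\Sigma$. Belomestny and Trabs \cite{bt} treat matrices of low rank and obtain rates that are minimax for fixed $d$. Belomestny, Trabs and Tsybakov \cite{btt} treat sparse matrices in a broader deconvolution model. Their Frobenius bound multiplies a logarithmic rate by the square root of the number of nonzero entries.

A related literature studies Gaussian samples in which a fraction of the means have been shifted. The univariate theory is developed in \cite{cj,cdrv,kg}, and \cite{dikp} gives a polynomial time estimator of a multivariate mean when the covariance is the identity. If the outliers are completely arbitrary, consistent covariance estimation is impossible at any fixed contamination level, see \cite{cgr}.

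In this paper we assume only that $\lambda\leq\Lambda$, and we prove that, uniformly in $n\geq2$ and $d\geq1$,
\begin{equation}\label{main}
\inf_{\hat\Sigma_n}\sup_{(\gamma,\Sigma,\nu)}\ex\Big[1\wedge\|\Sigma^{-1/2}\hat\Sigma_n\Sigma^{-1/2}-I\|_F\Big]\asymp1\wedge\Big\{\Big(\frac{d^2}{n}\Big)^{1/4}+\frac1{\log n}\Big\}.
\end{equation}
Consistent estimation is therefore possible if and only if $n/d^2\to\infty$, just as without jumps. A small error $\delta$ requires a sample of size $\Theta(d^2/\delta^4)+e^{\Theta(1/\delta)}$, so the cost of dimension and the cost of ill-posedness add rather than multiply. Once $n\geq d^2\log^4n$, the whole matrix is estimated at the same rate as a single variance. To our knowledge, even consistency with a sample size polynomial in $d$ is new. A similar additive structure is known for Gaussian mixtures with a fixed number of components and known covariance \cite{dwyz}.

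Pointwise, $\phi_X(t)$ can be estimated only where $t^\top\Sigma t\lesssim\log n$, and this leads to bounds in the operator norm. We instead average the characteristic function against a Gaussian kernel \emph{before} taking the logarithm. The kernel may be concentrated where $t^\top\Sigma t$ is of order $\sqrt d$, and the average can still be estimated with small relative error. First differences of the resulting function give linear functionals of $\Sigma$, up to a bias that is controlled by its second differences. This bias matters only on a subspace of matrices of dimension about $d^{3/2}$, and only there do we need to solve an ill-posed problem.

Section \ref{pilot} gives an estimator of $\gamma$ and a preliminary estimator of $\Sigma$. Section \ref{sigma} contains the main construction, Section \ref{lower} the matching lower bounds, and Section \ref{poly} a polynomial time estimator. The proofs follow in Section \ref{proofs}.

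\section{Estimation of $\gamma$ and a preliminary estimator of $\Sigma$}\label{pilot}

We work under the following condition.

\begin{cnd}\label{cnd}
The triplet belongs to the class $\mathcal T$ of all $(\gamma,\Sigma,\nu)$ such that $\gamma\in\R^d$, $\Sigma$ is positive definite and $\nu(\R^d)\leq\Lambda$. Here $\Lambda>0$ is known.
\end{cnd}

Unless stated otherwise, all constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\Lambda$. The space $\mathbb S$ of symmetric $d\times d$ matrices has dimension $d_*=d(d+1)/2$. It carries the inner product $\ip AB=\tr(AB)$, the Frobenius norm $\|\cdot\|_F$, the operator norm $\|\cdot\|$ and the semidefinite order $\preceq$. We write $A_\pm$ for the positive and negative parts of $A$, and $|A|=A_++A_-$. By Theorem 1.1 of \cite{dmr}, the total variation distance satisfies
\begin{equation}\label{tv}
\TV(N(0,\Sigma'),N(0,\Sigma))\asymp1\wedge\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F
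\end{equation}
with absolute constants.

Our first estimator is of minimum distance type, cf.\ \cite{dl}. Put $\rho(P,Q)=\sup_H|P(H)-Q(H)|$, where $H$ ranges over half-spaces. Choose $(\tilde\gamma_n,\tilde\Sigma_n,\tilde\nu_n)\in\mathcal T$ so that the corresponding law minimises the $\rho$-distance to the empirical measure, up to $1/n$. This and all later selections are taken to be measurable.

\begin{thm}\label{thm-pilot}
Assume Condition \ref{cnd}. There is a constant $C$ such that for $n\geq Cd$, with probability at least $1-C(d/n)^{1/4}$,
\[
\|\Sigma^{-1/2}\tilde\Sigma_n\Sigma^{-1/2}-I\|+|\Sigma^{-1/2}(\tilde\gamma_n-\gamma)|^2\leq\frac{C}{\log(n/d)}.
\]
\end{thm}

The difficulty here lies with the drift. Without a tail condition the characteristic functions in the model are not equicontinuous, and one cannot follow a distinguished logarithm as in \cite{gug}. Lemma \ref{ivt} below takes the place of that argument.

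\section{Estimation of $\Sigma$}\label{sigma}

In the Frobenius norm Theorem \ref{thm-pilot} gives only $\sqrt d/\log(n/d)$. We now remove the factor $\sqrt d$. We may assume that $d^2\leq c_0n$ for a small constant $c_0$, since otherwise the upper bound in \eqref{main} is trivial. In particular $n$ is large.

Split the sample into three parts of size $\lfloor n/3\rfloor$, and compute $\tilde\gamma_n$ and $\tilde\Sigma_n$ from the first. Let
\[
\kappa=\frac{C_0}{\log n}\leq1,\qquad\eps=\Big(\frac{d^2}n\Big)^{1/4}+\kappa,\qquad\Gamma_n=\big((1-\kappa/3)\tilde\Sigma_n\big)^{1/2}.
\]
If $C_0\geq1$ is large enough, then on the event in Theorem \ref{thm-pilot}
\begin{equation}\label{white}
\Gamma_n^{-1}\Sigma\Gamma_n^{-1}=I+D,\qquad0\preceq D\preceq\kappa I.
\end{equation}
We condition on a first part for which this event occurs. It remains to estimate $D$.

Group the remaining increments in pairs $(X,X')$ and put $Z=\Gamma_n^{-1}(X-X')/\sqrt2$. Then $Z$ has the law of $W$ plus an independent standard normal vector, where
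\[
W=Y+\xi,\qquad\xi\sim N(0,D),\qquad\pr(Y=0)\geq p:=e^{-2\Lambda},
\]
and $Y$ is independent of $\xi$. For $S\succeq0$ define $F(S)=\ex e^{-W^\top SW/2}$. This is the average of $\phi_Z(t)e^{|t|^2/2}$ over $t\sim N(0,S)$. We will see that
\begin{equation}\label{Fbound}
p\leq e^{\ip SD/2}F(S)\leq e^{\kappa^2\|S\|_F^2/4}.
\end{equation}
If $\|S\|_F\leq1/2$, then $F(S)=\ex w_S(Z)$, where
\[
w_S(z)=\det(I-S)^{-1/2}\exp\big(-z^\top S(I-S)^{-1}z/2\big).
\]
We estimate $F(S)$ by a median of means, see e.g.\ \cite{lm}. That is, we divide the $Z$'s from one part of the sample into $k$ blocks of equal size, and let $\hat F_k(S)$ be the median of the block averages of $w_S$.

\medskip\noindent\emph{A confidence set.}
Here we use the second part of the sample and $k=400d_*$. For $A\in\mathbb S$ with $\|A\|_F\leq1$ and $\theta\in[-1,1]$ put
\[
S_\theta=\tfrac16\big(d^{-1/2}I+|A|+\theta A\big).
\]
This matrix is positive definite and $\|S_\theta\|_F\leq1/2$. Define
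\begin{equation}\label{muomega}
\mu(A)=6\log\frac{F(S_{-1})}{F(S_1)},\qquad\omega(A)=\log\frac{F(S_{-1})F(S_1)}{F(S_0)^2},
\end{equation}
and obtain $\hat\mu$ and $\hat\omega$ by substituting $\hat F_k$ for $F$. We regard $\hat\mu(A)$ as an estimator of $\ip AD$ with margin of error
\[
\hat s(A)=C_1\big(|\hat\omega(A)|+\eps^2\big)^{1/2}.
\]
Let $\Pi$ be the centred Gaussian measure on $\mathbb S$ whose covariance is $(64d_*)^{-1}$ times the identity. If $d>n^{1/4}$, let $\mathcal D$ consist of the matrices $0\preceq D'\preceq\kappa I$ for which
\begin{equation}\label{conf}
\Pi\big(A:\|A\|_F\leq1,\ |\hat\mu(A)-\ip A{D'}|>\hat s(A)\big)\leq e^{-24d_*}.
\end{equation}
If $d\leq n^{1/4}$, omit the requirement \eqref{conf}. Let $\mathcal N$ be a maximal subset of $\mathcal D$ whose points are more than $3C_2\eps$ apart in the Frobenius norm. The constants $C_1$ and $C_2$ are fixed in Lemma \ref{localise}. The use of a Gaussian measure on directions to obtain uniform bounds is borrowed from PAC-Bayesian arguments, cf.\ \cite{cg}.

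\medskip\noindent\emph{Selection from the confidence set.}
Here we use the third part of the sample and $k=\lceil n^{9/10}\rceil$. Let $J=\lceil(\log n)/50\rceil$ and
\begin{equation}\label{H}
H(y)=\prod_{l=1}^{J-1}\frac{y-\cos^2(l\pi/J)}{\sin^2(l\pi/J)}=\sum_{j=0}^{J-1}h_jy^j.
\end{equation}
For $S\succeq0$ with $\|S\|_F\leq1/2$ put
\[
\hat b(S)=\inf\Big\{b\in\R:\sum_{j=0}^{J-1}h_je^{jb/J}\hat F_k(jS/J)\geq p/4\Big\},
\]
with $\hat b(S)=0$ if the infimum is not finite. This locates the approximate lower edge of the law of $W^\top SW/2$. Chebyshev polynomials are combined with a Laplace transform in a similar way in \cite{cdrv}, for univariate one-sided contamination. Set
\[
\hat g(A)=4\hat b(A_+/2)-4\hat b(A_-/2).
\]
Let $\hat D$ minimise $\max_A|\hat g(A)-\ip A{D'}|$ over $D'\in\mathcal N$, where $A$ runs through the differences of distinct points of $\mathcal N$, normalised to have $\|A\|_F=1$. If $\mathcal N$ is a single point, take that point, and if it is empty, take $\hat D=0$. Our estimator is
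\[
\hat\Sigma_n=\Gamma_n(I+\hat D)\Gamma_n.
\]
The following is our main result.

\begin{thm}\label{thm-main}
For all $n\geq2$ and $d\geq1$,
\begin{align*}
\sup_{\mathcal T}\ex\TV\big(N(0,\hat\Sigma_n),N(0,\Sigma)\big)&\lesssim\Big(\frac{d^2}n\Big)^{1/4}+\frac1{\log n},\\
\sup_{\mathcal T}\ex\TV\big(N(\tilde\gamma_n,\hat\Sigma_n),N(\gamma,\Sigma)\big)&\lesssim\Big(\frac{d^2}n\Big)^{1/4}+\frac1{\sqrt{\log n}}.
\end{align*}
\end{thm}

The proof of the first bound uses only that $X$ is the sum of an $N(0,\Sigma)$ vector and an independent vector with an atom of mass at least $e^{-\Lambda}$. It therefore holds for this larger class of laws, provided the preliminary estimator is computed over that class. In particular it covers covariance estimation under mean-shift contamination with any fixed positive fraction of clean observations, even a fraction below one half.

\section{Lower bounds for estimation of $\gamma$ and $\Sigma$}\label{lower}

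Neither bound in Theorem \ref{thm-main} can be improved.

\begin{thm}\label{thm-lower}
For all $n\geq2$ and $d\geq1$,
\begin{align*}
\inf_{\Sigma_n}\sup_{\mathcal T}\ex\TV\big(N(0,\Sigma_n),N(0,\Sigma)\big)&\gtrsim1\wedge\Big\{\Big(\frac{d^2}n\Big)^{1/4}+\frac1{\log n}\Big\},\\
\inf_{\gamma_n,\Sigma_n}\sup_{\mathcal T}\ex\TV\big(N(\gamma_n,\Sigma_n),N(\gamma,\Sigma)\big)&\gtrsim1\wedge\Big\{\Big(\frac{d^2}n\Big)^{1/4}+\frac1{\sqrt{\log n}}\Big\},
\end{align*}
where $\gamma_n$ and $\Sigma_n$ range over all estimators.
\end{thm}

Together with Theorem \ref{thm-main} and \eqref{tv}, this proves \eqref{main}. The logarithmic terms come from a univariate construction of the kind used in \cite{nr,jr}. The same construction shows that the rates in Theorem \ref{thm-pilot} are optimal when $n\geq d^{1+\delta}$ for a fixed $\delta>0$.

The term $(d^2/n)^{1/4}$ is the square root of the rate without jumps. It already appears for Gaussian jumps. When these are small, they can be told apart from Brownian motion only through cumulants of order four and higher.

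\section{Estimation of $\Sigma$ in polynomial time}\label{poly}

The estimator $\hat\Sigma_n$ involves exhaustive searches. Under a stronger condition, a dimension-free error bound can be achieved by a simple iteration.

\begin{cnd}\label{cnd-poly}
We have $\Lambda\leq1/6$ and $\sigma I\preceq\Sigma\preceq I$ for a fixed $\sigma>0$.
\end{cnd}

In this section $Z=(X-X')/\sqrt2$. Let $\ex_S$ denote expectation under the law with density proportional to $e^{-Z^\top SZ/2}$. Gaussian reweighting of this kind is used for mixtures in \cite{bv}. The reweighted covariance matrix and fourth cumulant operator are
\[
C_S=\ex_S[ZZ^\top],\qquad K_S[A]=\ex_S[(Z^\top AZ)ZZ^\top]-\ip A{C_S}C_S-2C_SAC_S.
\]
Their estimators $\hat C_S$ and $\hat K_S$ replace $\ex_S$ by the corresponding weighted average over a fresh batch of $\lfloor n^{9/10}\rfloor$ copies of $Z$.

Put $\tau=d^{-1/2}$ and $L=(\log n)^{2/5}$, and start from $S=\tau I$.
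\begin{enumerate}
\item If the largest eigenvalue of $\hat K_S$ on $\mathbb S$ is at most $L^{-2}$, go to Step 2. Otherwise let $A$ be a corresponding eigenvector, and let $v$ be a unit vector maximising $|v^\top Av|/v^\top Sv$. Replace $S$ by $S+\tau vv^\top$ and repeat.
\item Put $\hat\Theta=\hat C_S^{-1}-S$. Write matrices in blocks, with index $1$ for the span of the eigenvectors $e_i$ of $S$ whose eigenvalues exceed one, and index $2$ for its orthogonal complement.
\item Compute the empirical characteristic function $\phi_{emp}$ of a fresh batch, and let $U^2=(\log n)/20$. Estimate $u^\top\Sigma u$ by $-2U^{-2}\log|\phi_{emp}(Uu)|$ for $u=e_i\pm e_j$. Obtain $\hat\Sigma_{11}$ by polarisation.
\item Replace $\hat\Theta_{11}$ by $\hat\Sigma_{11}^{-1}+\hat\Theta_{12}\hat\Theta_{22}^{-1}\hat\Theta_{21}$, and return $\bar\Sigma_n=\hat\Theta^{-1}$.
\end{enumerate}
If the batches run out or an expression is undefined, return $I$. The number of arithmetic operations and eigendecompositions is polynomial in $n$ and $d$.

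\begin{thm}\label{thm-poly}
Assume Conditions \ref{cnd} and \ref{cnd-poly}. There are an absolute constant $C$ and constants $C_\sigma,n_\sigma$ such that for $n\geq d^C\vee n_\sigma$, with probability at least $1-n^{-1/4}$,
\[
\|\bar\Sigma_n-\Sigma\|_F\leq C_\sigma(\log n)^{-1/5}.
\]
\end{thm}

This rate is slower than \eqref{main}. We do not know whether the minimax rate is attainable in polynomial time, or whether Theorem \ref{thm-poly} extends to every $\Lambda$.

\section{Proofs}\label{proofs}

We begin with three auxiliary lemmas.

\begin{lem}\label{tilt}
Let $Z=Y+\xi$, where $\xi\sim N(0,\Sigma)$ is independent of $Y$, $\Sigma\succeq0$ and $\pr(Y=0)\geq p$. For $S\succeq0$ put
\begin{gather*}
Y_S=(I+\Sigma S)^{-1}Y,\qquad\Sigma_S=(I+\Sigma S)^{-1}\Sigma,\\
q_S=Y^\top S(I+\Sigma S)^{-1}Y=Y_S^\top(S+S\Sigma S)Y_S.
\end{gather*}
Then $0\preceq\Sigma_S\preceq\Sigma$, $\|\Sigma-\Sigma_S\|_F\leq\|\Sigma\|^2\|S\|_F$, and
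\begin{align}
\ex[e^{-Z^\top SZ/2}\mid Y]&=\det(I+\Sigma S)^{-1/2}e^{-q_S/2},\label{gauss}\\
\ex e^{-Z^\top SZ}&\leq p^{-2}e^{\|\Sigma\|^2\|S\|_F^2/2}\big(\ex e^{-Z^\top SZ/2}\big)^2.\label{relvar}
\end{align}
After reweighting by $e^{-Z^\top SZ/2}$, the conditional law of $Z$ given $Y$ is $N(Y_S,\Sigma_S)$. The new law of $Y$ has density at most $e^{-q_S/2}/p$ with respect to the old one, and gives mass at least $p$ to zero.
\end{lem}

\begin{proof}
Completing the square gives \eqref{gauss} and the conditional law. The claims about $Y$ follow from $p\leq\ex e^{-q_S/2}\leq1$. Further, $\Sigma-\Sigma_S=\Sigma R\Sigma$, where $R=S(I+\Sigma S)^{-1}$ satisfies $0\preceq R\preceq S$. Finally, let $b_i$ be the eigenvalues of $\Sigma^{1/2}S\Sigma^{1/2}$. By \eqref{gauss},
\[
\frac{\ex e^{-Z^\top SZ}}{(\ex e^{-Z^\top SZ/2})^2}\leq p^{-2}\prod_i\frac{1+b_i}{\sqrt{1+2b_i}}\leq p^{-2}\prod_i\sqrt{1+b_i^2},
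\]
which implies \eqref{relvar}.
\end{proof}

The next lemma is a quantitative intermediate value theorem that needs no modulus of continuity. We write $g_\Delta$ for the mean of a function $g$ over an interval $\Delta$.

\begin{lem}\label{ivt}
Let $g(t)=\int\sin(tx)\,m(dx)$, where $m$ is a signed measure on $\R$ with $|m|(\R)\leq2\Lambda$. For every bounded interval $\Delta$, the set $\{t\in\Delta:|g(t)-g_\Delta|\leq1\}$ has Lebesgue measure $\gtrsim|\Delta|$.
\end{lem}

\begin{proof}
Let $l_j=2^{-j}|\Delta|$. The means of $g$ over an interval of length $l_j$ and over any subinterval of length $l_j/2$ differ by at most
\[
a_j=\int\min\Big\{|x|l_j,\frac6{|x|l_j}\Big\}\,|m|(dx).
\]
Summing two geometric series gives $\sum_ja_j\leq a:=20\Lambda$. Call $j$ exceptional if $a_j>1/(2a)$. There are at most $2a^2$ exceptional indices.

Define random nested intervals, starting from $\Delta_0=\Delta$. If $j$ is not exceptional, let $\Delta_{j+1}$ be the left or the right half of $\Delta_j$ with equal probabilities. If $j$ is exceptional, let $\Delta_{j+1}$ be a subinterval of half the length on which $g$ has the same mean as on $\Delta_j$. Such a subinterval exists by continuity, since the means over the two halves average to $g_{\Delta_j}$.

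The sequence $g_{\Delta_j}$ is a martingale. Its variance is bounded by the sum of $a_j^2$ over the non-exceptional indices, hence by $1/2$. The intervals shrink to a point $t_*$, and Chebyshev's inequality gives $\pr(|g(t_*)-g_\Delta|\leq1)\geq1/2$.

The possible values of $\Delta_j$ do not overlap, and each has probability at most $2^{2a^2-j}$. Thus $t_*$ has a density bounded by $2^{2a^2}/|\Delta|$, and the lemma follows.
\end{proof}

\begin{lem}\label{oned}
Let $P_1,P_2$ be univariate laws of the form \eqref{lk}, with triplets $(\gamma_i,\sigma_i^2,\nu_i)$, where $0<\sigma_1\leq\sigma_2$ and $\nu_i(\R)\leq\Lambda$. Suppose that their distribution functions differ by at most $\eta$, where $\eta$ is smaller than a suitable constant. Then
\[
\sigma_2^2-\sigma_1^2+(\gamma_1-\gamma_2)^2\lesssim\frac{\sigma_2^2}{\log(1/\eta)}.
\]
\end{lem}

\begin{proof}
Rescale so that $\sigma_2=1$, and put $U^2=\frac14\log(1/\eta)$. The mean of $|\phi_1(t)-\phi_2(t)|^2$ over $t\sim N(0,U^2)$ equals
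\[
\iint e^{-U^2(x-y)^2/2}\,(P_1-P_2)(dx)\,(P_1-P_2)(dy).
\]
Integration by parts in $x$ bounds this by $4\eta$. Hence
\begin{equation}\label{l2}
\frac1U\int_{-U}^U|\phi_1-\phi_2|^2\,dt\lesssim\eta.
\end{equation}

The probability density $f(t)=U^{-1}(1-|t|/U)_+$ has a nonnegative Fourier transform. The function $|\phi_1(t)|^2e^{\sigma_1^2t^2}$ is the characteristic function of a law with mass at least $e^{-2\Lambda}$ at zero. Therefore, using \eqref{l2},
\[
e^{-2\Lambda}\leq\int|\phi_1|^2e^{\sigma_1^2t^2}f\,dt\leq\int|\phi_2|^2e^{\sigma_1^2t^2}f\,dt+O(\eta^{1/4})\leq\frac{\sqrt\pi}{U\sqrt{1-\sigma_1^2}}+O(\eta^{1/4}).
\]
This gives $1-\sigma_1^2\lesssim U^{-2}$.

For the drift, put $a=\gamma_1-\gamma_2$. An argument of $\phi_1/\phi_2$ is $\vartheta(t)=at+g(t)$, where $g$ is as in Lemma \ref{ivt} with $m=\nu_1-\nu_2$. Let
\[
E=\{t\in[-U,U]:\operatorname{dist}(\vartheta(t),2\pi\mathbb Z)\geq1\}.
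\]
On $E$ we have $|\phi_1-\phi_2|\geq|\phi_2|\sin1\gtrsim e^{-U^2/2}$. Thus \eqref{l2} gives $|E|\lesssim U\eta^{3/4}$.

Suppose that $|a|U\geq l:=4\Lambda+8$. Then $[-U,U]$ contains at least $|a|U/l$ non-overlapping intervals of length $l/|a|$. Slide a window $\Delta$ of length $1/|a|$ across one of them. Since $|g|\leq2\Lambda$, the mean $\vartheta_\Delta$ changes by at least $l-1-4\Lambda>2\pi$, so at some position it belongs to $\pi+2\pi\mathbb Z$. By Lemma \ref{ivt}, $|\vartheta-\vartheta_\Delta|\leq3/2$ on a subset of that window of measure $\gtrsim1/|a|$. This subset lies in $E$. Summing over the intervals gives $|E|\gtrsim U$, which is a contradiction for small $\eta$. Hence $|a|<l/U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pilot}]
Let $P$, $P_n$ and $\tilde P$ be the true, empirical and fitted laws. Half-spaces have VC dimension $d+1$, so $\ex\rho(P_n,P)\lesssim\sqrt{d/n}$, see Section 8.3 of \cite{ver}. Also $\rho(\tilde P,P)\leq2\rho(P_n,P)+1/n$. By Markov's inequality, $\rho(\tilde P,P)\leq(d/n)^{1/4}$ with the stated probability. On this event Lemma \ref{oned} applies to the projections onto every $v\neq0$, and gives
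\[
|v^\top(\tilde\Sigma_n-\Sigma)v|+\big(v^\top(\tilde\gamma_n-\gamma)\big)^2\lesssim\frac{\max\{v^\top\Sigma v,v^\top\tilde\Sigma_nv\}}{\log(n/d)}.
\]
For large $n/d$ this inequality implies that the maximum is at most $2v^\top\Sigma v$. Taking the supremum over $v$ with $v^\top\Sigma v=1$ finishes the proof.
\end{proof}

We return to the setting of Section \ref{sigma}. Formula \eqref{gauss}, applied to $W$, gives \eqref{Fbound}, because $x-x^2/2\leq\log(1+x)\leq x$ for $x\geq0$. Applied with covariance $I$ and with $S(I-S)^{-1}$ in place of $S$, it gives $\ex w_S(Z)=F(S)$. By \eqref{relvar}, $\ex w_S(Z)^2\lesssim F(S)^2$ whenever $\|S\|_F\leq1/2$. Chebyshev's inequality within blocks and Hoeffding's inequality across blocks then yield
\begin{equation}\label{mom}
\pr\Big(\big|\hat F_k(S)/F(S)-1\big|>C\sqrt{k/n}\Big)\leq e^{-k/8}.
\end{equation}

Define a nonnegative quadratic form on $\mathbb S$ by
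\[
Q(A)=\ex\Big[\big\{(Y^\top AY)^2+|AY|^2\big\}e^{-|Y|^2/(28\sqrt d)}\Big].
\]
Summing over an orthonormal basis of $\mathbb S$, we find that, whatever the law of $Y$,
\begin{equation}\label{trace}
\tr Q=\ex\Big[\Big\{|Y|^4+\frac{d+1}2|Y|^2\Big\}e^{-|Y|^2/(28\sqrt d)}\Big]\lesssim d^{3/2}.
\end{equation}

\begin{lem}\label{second}
For $A\in\mathbb S$ with $\|A\|_F\leq1$ we have $\omega(A)\geq0$ and
\[
\big(\mu(A)-\ip AD\big)^2\lesssim\omega(A)+\kappa^2\lesssim Q(A)+\kappa^2.
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{tilt} to $W$ and $S_\theta$, and denote the resulting quantities by $Y_\theta$, $D_\theta$ and $q_\theta$. Let $\ex_0$ be expectation after reweighting by $e^{-W^\top S_0W/2}$, and put $\zeta=(W^\top AW-\mu(A))/12$. By \eqref{muomega},
\[
\ex_0e^{\zeta}=\ex_0e^{-\zeta}=e^{\omega(A)/2}.
\]
Thus $\omega(A)\geq0$ and $\ex_0\zeta^2\leq2(e^{\omega(A)/2}-1)$. Since $\omega(A)\lesssim1$ by \eqref{Fbound}, we get $\ex_0\zeta^2\lesssim\omega(A)$.

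After reweighting, the event $Y=0$ has probability at least $p$, and given this event $W\sim N(0,D_0)$. Jensen's inequality therefore gives $(\ip A{D_0}-\mu(A))^2\lesssim\omega(A)$. As $\|D-D_0\|_F\leq\kappa^2$, the first inequality follows.

For the second, put $r=q_\theta/2$, so that
\[
\log F(S_\theta)=-\tfrac12\log\det(I+DS_\theta)+\log\ex e^{-r}.
\]
Since $(S_\theta^{-1}+D)^{-1}\succeq I/(7\sqrt d)$, we have $r\geq|Y|^2/(14\sqrt d)$. In particular we may differentiate in $\theta$ under the expectation. The second derivative of the determinant term is $\tr(D_\theta AD_\theta A)/72\leq\kappa^2$, and
\[
r'=\tfrac1{12}Y_\theta^\top AY_\theta,\qquad r''=-\tfrac1{36}Y_\theta^\top AD_\theta AY_\theta.
\]
Moreover $|Y-Y_\theta|=|DS_\theta Y_\theta|\leq\kappa\sqrt r$, because $|S_\theta Y_\theta|^2\leq Y_\theta^\top S_\theta Y_\theta/2\leq r$. Hence
\[
|AY_\theta|\leq|AY|+\kappa\sqrt r,\qquad|Y_\theta^\top AY_\theta|\leq|Y^\top AY|+2\kappa\sqrt r\,|AY|+\kappa^2r.
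\]
It follows that
\begin{align*}
\frac{d^2}{d\theta^2}\log F(S_\theta)&\leq\kappa^2+p^{-1}\ex\big[\{(r')^2+|r''|\}e^{-r}\big]\\
&\lesssim\kappa^2+\ex\big[\{(Y^\top AY)^2+|AY|^2+\kappa^2\}(1+r)^2e^{-r}\big]\\
&\lesssim\kappa^2+Q(A),
\end{align*}
where the last step uses $(1+r)^2e^{-r}\lesssim e^{-r/2}$. Integrating against $1-|\theta|$ over $[-1,1]$ gives the bound on $\omega(A)$.
\end{proof}

\begin{lem}\label{localise}
For suitable constants $C_1,C_2\geq1$, the following holds with probability $1-O(1/n)$: $D\in\mathcal D$ and $\log|\mathcal N|\lesssim n^{3/4}\log^3n$.
\end{lem}

\begin{proof}
We will show that, with this probability, $D\in\mathcal D$ and every element of $\mathcal D$ lies within distance $C_2\eps$ of $D+\mathcal A$, for a subspace $\mathcal A\subset\mathbb S$ of dimension $\lesssim n^{3/4}\log^2n$. This suffices. Indeed, the projections of the points of $\mathcal N$ onto $\mathcal A$ are then more than $C_2\eps\geq\kappa$ apart, and they lie in a ball of radius $\kappa\sqrt d$. A volume comparison gives $|\mathcal N|\leq(1+2\sqrt d)^{\dim\mathcal A}$.

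If $d\leq n^{1/4}$, take $\mathcal A=\mathbb S$. Otherwise let $\mathcal A$ be spanned by the eigenvectors of $Q$ with eigenvalues above $\eps^2$. By \eqref{trace},
\[
\dim\mathcal A\lesssim d^{3/2}/\kappa^2\leq n^{3/4}\log^2n.
\]

Call a matrix $A$ in the unit ball bad if the deviation in \eqref{mom} occurs for at least one of $S_{-1},S_0,S_1$. The expected $\Pi$-measure of the bad set is at most $3e^{-50d_*}$. Hence, with probability at least $1-3e^{-26d_*}=1-O(1/n)$, its measure is at most $e^{-24d_*}$. We work on this event.

If $A$ is not bad, then $\hat\mu(A)$ and $\hat\omega(A)$ have errors $\lesssim d/\sqrt n\leq\eps^2$. By Lemma \ref{second} we can choose $C_1$ so that for every such $A$
\begin{equation}\label{width}
|\hat\mu(A)-\ip AD|\leq\hat s(A)\lesssim\big(Q(A)+\eps^2\big)^{1/2}.
\end{equation}
In particular $D\in\mathcal D$.

Now let $D'\in\mathcal D$. Write the projection of $D'-D$ onto $\mathcal A^\perp$ as $\beta B$, with $\beta>0$ and $\|B\|_F=1$; if the projection vanishes, there is nothing to prove. Note that $Q(B)\leq\eps^2$. Let $E$ be the union of the bad set and the set in \eqref{conf}, so that $\Pi(E)\leq2e^{-24d_*}$.

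Take $G\sim\Pi$ and $A=B/2+G$. The density of $A$ with respect to $\Pi$ has second moment $e^{16d_*}$. By the Cauchy--Schwarz inequality, $\pr(A\in E)\leq\sqrt2e^{-4d_*}<1/16$. Markov's inequality and symmetry give
\[
\pr\big(\|G\|_F>\tfrac12\big)\leq\tfrac1{16},\qquad\pr\big(Q(G)>\tr Q/d_*\big)\leq\tfrac1{64},\qquad\pr\big(\ip G{D'-D}<0\big)\leq\tfrac12.
\]
So there is a value of $G$ for which none of these four events occurs. For this value $\|A\|_F\leq1$, and \eqref{trace} and \eqref{width} give
\[
\beta/2\leq\ip A{D'-D}\leq2\hat s(A)\lesssim\big(Q(B)+d^{-1/2}+\eps^2\big)^{1/2}\lesssim\eps.
\]
Here we used $d^{-1/2}\leq n^{-1/8}\lesssim\kappa^2$. This determines $C_2$ and proves the lemma.
\end{proof}

\begin{lem}\label{linear}
For every fixed $A\in\mathbb S$ with $\|A\|_F\leq1$, we have $|\hat g(A)-\ip AD|\lesssim\kappa$ with probability at least $1-2J\exp(-n^{9/10}/8)$.
\end{lem}

\begin{proof}
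Fix $S\succeq0$ with $\|S\|_F\leq1/2$, and put $a=\ip SD/2$. It suffices to prove $|\hat b(S)-a|\lesssim\kappa$ on the event that the deviation in \eqref{mom} occurs for none of the matrices $jS/J$, $0\leq j<J$.

We first collect some properties of \eqref{H}. We have $H(y)=U_{J-1}(\sqrt y)^2/J^2$, where $U_{J-1}$ is the Chebyshev polynomial of the second kind. Thus $H(\cos^2t)=\sin^2(Jt)/(J^2\sin^2t)$, and
\[
0\leq H(y)\leq\min\Big\{1,\frac1{J^2(1-y)}\Big\}\qquad(0\leq y\leq1).
\]
For $y\geq1$, apply Bernoulli's inequality to each factor in \eqref{H}. Since $\sum_l\sin^{-2}(l\pi/J)=(J^2-1)/3$, this gives $1\leq H(y)\leq y^{J^2}$. The roots of $H$ are nonnegative, so
\[
\sum_j|h_j|=|H(-1)|\leq(1+\sqrt2)^{2J}\leq6^J.
\]
Let $R=32/p$; as $n$ is large, $R\leq J^2$. Considering $x\geq R/J$ and $x<R/J$ separately, we obtain
\begin{equation}\label{sandwich}
1_{\{x\leq0\}}\leq H(e^{-x/J})\leq2/R+e^{R-Jx}\qquad(x\in\R).
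\end{equation}

Put $T=W^\top SW/2$ and
\[
\Psi(b)=\ex H\big(e^{-(T-b)/J}\big)=\sum_jh_je^{jb/J}F(jS/J).
\]
Given $Y=0$, the variable $T$ has mean $a$ and variance at most $\kappa^2/8$. Hence $\Psi(a+\kappa)\geq p/2$ by \eqref{sandwich} and Chebyshev's inequality. On the other hand, \eqref{Fbound} and \eqref{sandwich} give
\[
\Psi(b)\leq p/16+\exp\big(R+J(b-a)+J^2\kappa^2\big).
\]
Since $J\kappa\asymp1$, there is a constant $C$ such that $\Psi(b)\leq p/8$ for all $b\leq a-C\kappa$.

Finally, for $b\leq a+\kappa$ we have $e^{jb/J}F(jS/J)\lesssim1$ by \eqref{Fbound}. Replacing $F$ by $\hat F_k$ therefore changes $\Psi(b)$ by $O(6^Jn^{-1/20})$, uniformly in such $b$. This is less than $p/16$ for large $n$. Consequently $a-C\kappa\leq\hat b(S)\leq a+\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Condition on the first two parts of the sample, and suppose that the conclusions of Theorem \ref{thm-pilot} and Lemma \ref{localise} hold. They fail with probability $\lesssim(d/n)^{1/4}\leq\eps$.

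The definition of $\hat D$ involves at most $|\mathcal N|^2$ directions $A$, and these do not depend on the third part of the sample. By Lemma \ref{linear} and a union bound, with probability $1-O(1/n)$ we have $|\hat g(A)-\ip AD|\lesssim\kappa$ for all of them.

Since $D\in\mathcal D$ and $\mathcal N$ is maximal, some $D^*\in\mathcal N$ satisfies $\|D^*-D\|_F\leq3C_2\eps$. The criterion defining $\hat D$ is thus $\lesssim\eps$ at $D^*$, and hence also at $\hat D$. If $\hat D\neq D^*$, the direction of $\hat D-D^*$ is among those tested, so $\|\hat D-D^*\|_F\lesssim\eps$. In either case $\|\hat D-D\|_F\lesssim\eps$.

Total variation is bounded by one and is invariant under invertible linear maps. The first bound now follows from \eqref{tv} and \eqref{white}. The second follows from the first, Theorem \ref{thm-pilot} and the inequality
\[
\TV\big(N(\tilde\gamma_n,\Sigma),N(\gamma,\Sigma)\big)\leq|\Sigma^{-1/2}(\tilde\gamma_n-\gamma)|.\qedhere
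\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
We use the two-point method and Fano's lemma, see Chapter 2 of \cite{tsyb}.

\emph{The logarithmic terms.} It suffices to take $d=1$, since independent standard Brownian coordinates can be appended. Let $\chi$ be smooth, even and compactly supported, with $0\leq\chi\leq1$ and $\chi=1$ on $[-1,1]$. Put $\psi(t)=it-t^2/2$. For $U\geq1$ let $m$ be the real signed measure with Fourier transform $c(\psi\chi)(t/U)$. It has total mass zero, and $|m|(\R)$ does not depend on $U$. Fix $c\in(0,1]$ so that $|m|(\R)\leq\Lambda$, and consider the triplets
\[
(0,1,m_+)\qquad\text{and}\qquad(c/U,\,1+c/U^2,\,m_-).
\]
The difference of the two laws is the convolution of a compound Poisson law with a function $f$ whose Fourier transform is
\[
\phi_f(t)=e^{-t^2/2}\big(e^{c(\psi\chi)(t/U)}-e^{c\psi(t/U)}\big).
\]
This vanishes for $|t|\leq U$, and $|\phi_f|+|\phi_f'|\lesssim(1+|t|)e^{-t^2/2}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
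\[
\|f\|_1\lesssim\|\phi_f\|_2+\|\phi_f'\|_2\lesssim e^{-U^2/4}.
\]
Take $U^2=C\log n$ with $C$ large. The laws of the two samples are then within total variation distance $1/2$. The two Gaussian parts are at distance $\asymp1/U$, and at distance $\asymp1/U^2$ after centring. This gives the logarithmic terms.

\emph{The dimensional term.} We may assume that $d$ exceeds a large constant, since otherwise the logarithmic terms dominate.

There are $e^{c_1d^2}$ matrices $B$ with $I/4\preceq B\preceq I$ and pairwise Frobenius distances $\gtrsim\sqrt d$, where $c_1>0$ is absolute. To see this, let $E$ be a uniformly random symmetric matrix of signs. With probability at least $1/2$ we have $\|E\|\leq C\sqrt d$, see Section 4.4 of \cite{ver}. By Hoeffding's inequality, a Hamming ball of radius $d_*/4$ for the upper triangular entries has probability at most $e^{-d_*/8}$. Now select matrices greedily and put $B=I/2+E/(4C\sqrt d)$.

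Let $\lambda=\Lambda\wedge1$ and $\delta=c\{1\wedge(d^2/n)^{1/4}\}$, where $c\leq1/4$ will be small. With each $B$ associate
\[
M=\delta B/\sqrt d,\qquad\gamma=0,\qquad\Sigma=I-\lambda M,\qquad\nu=\lambda N(0,M).
\]
Then $\|M\|_F\leq\delta$, and by \eqref{tv} the Gaussian parts are at mutual distances $\gtrsim\delta$. The law $P_B$ of an increment is the mixture of the laws $N(0,I+uM)$, where $u+\lambda$ is Poisson with mean $\lambda$.

We claim that $\operatorname{KL}(P_B,N(0,I))\lesssim\delta^4$. Let $\Omega=\{u+\lambda\leq1/(2\delta)\}$, and let $P_B^\Omega$ be the mixture conditioned on $\Omega$. Outside $\Omega$ we have $u>0$, so the divergence of $N(0,I+uM)$ from $N(0,I)$ is at most $u^2\delta^2/4$. By convexity,
\[
\operatorname{KL}(P_B,N(0,I))\leq\chi^2(P_B^\Omega,N(0,I))+\delta^2\ex[u^21_{\Omega^c}].
\]
The last term is $O(\delta^4)$ by Markov's inequality. Let $u,u'$ be independent copies conditioned on $\Omega$. They satisfy $|u|,|u'|\leq1/(2\delta)$, have bounded second moments, and have mean $O(\delta)$. A Gaussian integral and Taylor's formula give
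\begin{align*}
\chi^2(P_B^\Omega,N(0,I))&=\ex\det(I-uu'M^2)^{-1/2}-1\\
&=\tfrac12(\ex u)^2\|M\|_F^2+O\big((\ex u^2)^2\|M\|_F^4\big)\lesssim\delta^4.
\end{align*}
This proves the claim. For $n$ observations the divergence is $\lesssim c^4d^2$. If $c$ is small enough, Fano's lemma gives a lower bound of order $\delta$ for both risks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-poly}]
In this proof constants may depend on $\sigma$. We have $Z=Y+\xi$, where $\xi\sim N(0,\Sigma)$, $Y$ is symmetric, and $\pr(Y=0)\geq e^{-1/3}>0.7$. We use the notation of Lemma \ref{tilt}, and write $q=q_S$ and $M=\ex_S[Y_SY_S^\top]$. Then $\ex_Sq\lesssim1$. Since cumulants of independent vectors add, $C_S=\Sigma_S+M$ and
\begin{equation}\label{cum}
K_S[A]=\ex_S[(Y_S^\top AY_S)Y_SY_S^\top]-\ip AMM-2MAM.
\end{equation}

\emph{Sampling errors.} Call a round accurate if $\|\hat C_S-C_S\|_F$ and the operator norm of $\hat K_S-K_S$ are both at most $n^{-1/4}$. Suppose that $S\succeq\tau I$ and $\|S\|_F\lesssim L$. By \eqref{relvar}, the weight $e^{-Z^\top SZ/2}$ divided by its mean has second moment $e^{O(L^2)}=n^{o(1)}$. Also $\ex_{2S}|Z|^8\lesssim d^4$ by Lemma \ref{tilt}, because $\tau|Y_{2S}|^2\leq q_{2S}$, and the same holds for $\ex_S$. Apply Chebyshev's inequality to each weighted moment of order at most four. It shows that, given the past, the round is inaccurate with probability at most $d^{O(1)}n^{-2/5+o(1)}$, with an absolute exponent of $d$.

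\emph{Termination.} Consider an accurate round in which $\|S\|_F\lesssim L$ and $S$ is replaced by $S'=S+\tau vv^\top$. Scale $A$ so that $-S\preceq A\preceq S$ and $|v^\top Av|=v^\top Sv$. Then $\|A\|_F\leq\|S\|_F$. Since $v^\top Sv\geq\tau$ and $n\geq d^C\vee n_\sigma$, accuracy gives
\[
|v^\top K_S[A]v|\geq\frac{v^\top Sv}{2L^2}.
\]
On the other hand, $|Y_S^\top AY_S|\leq q$ and $|v^\top MAMv|\leq(v^\top Mv)\tr(SM)$. By \eqref{cum},
\[
|v^\top K_S[A]v|\leq\ex_S[(v^\top Y_S)^2q]+3(v^\top Mv)\ex_Sq\lesssim\ex[(v^\top Y_S)^2e^{-q/4}].
\]
Applying \eqref{gauss} first with $S$ and then with $\tau vv^\top$, we find
\[
q_{S'}-q=\frac{\tau(v^\top Y_S)^2}{1+\tau v^\top\Sigma_Sv}\in\big[\tau(v^\top Y_S)^2/2,\ q\big].
\]
Hence the potential $\Phi(S)=1-\ex e^{-q_S/8}$ satisfies
\[
\Phi(S')-\Phi(S)\geq\frac\tau{16}\ex[(v^\top Y_S)^2e^{-q/4}]\gtrsim\frac{\tau v^\top Sv}{L^2}\geq\frac{\|S'\|_F^2-\|S\|_F^2}{3L^2}.
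\]
The implicit constant here is absolute, and $0\leq\Phi\leq1$. By induction, $\|S\|_F^2\lesssim L^2$ as long as the rounds are accurate. Each update increases $\|S\|_F^2$ by at least $1/d$, so there are $O(dL^2)$ rounds. For large $C$ and $n_\sigma$ the batches do not run out, and all rounds are accurate with probability at least $1-n^{-1/4}/2$.

\emph{The error at termination.} Suppose $M\neq0$ and put $A=M/\|M\|_F$. After reweighting, $Y_S\neq0$ has probability at most $0.3$. The Cauchy--Schwarz inequality therefore gives $\ex_S(Y_S^\top AY_S)^2\geq\|M\|_F^2/0.3$. From \eqref{cum} and the stopping rule,
\[
2L^{-2}\geq\ip A{K_S[A]}\geq(10/3-3)\|M\|_F^2.
\]
Thus $\|M\|_F\lesssim1/L$.

Let $\Theta=\Sigma^{-1}$, so that $\Sigma_S^{-1}=\Theta+S$. By the Woodbury identity,
\[
\Theta-(C_S^{-1}-S)=(\Theta+S)M^{1/2}RM^{1/2}(\Theta+S)
\]
for a matrix $0\preceq R\preceq I$. Let $P_2$ be the projection onto the second block. Then $\|(\Theta+S)P_2\|\lesssim1$, and
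\[
\|SM^{1/2}\|_F^2=\ex_S|SY_S|^2\leq\sigma^{-1}\ex_Sq\lesssim1.
\]
Since $\|C_S^{-1}\|\lesssim L$, replacing $C_S$ by $\hat C_S$ changes its inverse by $O(L^2n^{-1/4})$ in the Frobenius norm. Altogether,
\[
\|(\hat\Theta-\Theta)P_2\|_F\lesssim\|M\|_F+\|M\|^{1/2}+L^2n^{-1/4}\lesssim L^{-1/2}.
\]

The first block has dimension at most $\|S\|_F^2\lesssim L^2$. For the vectors $u$ in Step 3, $\phi_Z(Uu)$ equals $e^{-U^2u^\top\Sigma u/2}\geq n^{-1/10}$ times a factor in $[0.4,1]$. By Chebyshev's inequality, with probability at least $1-n^{-1/4}/2$ each $|\phi_{emp}(Uu)|$ is within a factor two of $\phi_Z(Uu)$. Every entry of $\hat\Sigma_{11}$ then has error $\lesssim1/\log n$, so that
\[
\|\hat\Sigma_{11}-\Sigma_{11}\|_F\lesssim L^2/\log n.
\]

Finally, $\Theta_{11}=\Sigma_{11}^{-1}+\Theta_{12}\Theta_{22}^{-1}\Theta_{21}$. The matrices on the right have bounded operator norms, as does $\Theta^{-1}$. Step 4 is therefore Lipschitz in the Frobenius norm near the true values, with a constant that does not depend on $d$. We conclude that
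\[
\|\bar\Sigma_n-\Sigma\|_F\lesssim L^{-1/2}+L^2/\log n\lesssim(\log n)^{-1/5}.\qedhere
\]
\end{proof}

\end{document}
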